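# Approximating Multiobjective Optimization Problems Using Composable Summaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The points of a set that are optimal for some member of a family of ordering cones form a *composable summary*: the summaries of two sets determine those of their union and their Minkowski sum. This article determines how large an arbitrary composable summary must be to provide a given approximation guarantee.

Fix the number $p\ge2$ of objectives and a factor $\alpha>1$, and let all objective values lie in $\{0,\dots,N\}$. For minimization, if $p/\alpha$ is not an integer, the optimal number of bits is $N^{k(k-1)/(k+1)}$ with $k=\lceil p/\alpha\rceil$, up to factors polylogarithmic in $N$. Hence, the factor $p$ of the weighted sum scalarization is the threshold between sizes polynomial and exponential in $\log N$. For maximization, the optimal size is $N^{p(p-1)/(p+1)}$ up to such factors, for every fixed $\alpha>1$.

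Moreover, the exponential growth disappears if the summary may depend on how the set was built. For every acyclic dynamic program made of unions and sums with values in $\{0,\dots,N\}^p$, a local use of half-space cones yields a $(1+\varepsilon)$-approximation that is exact in one objective, for any mixture of minimized and maximized objectives. The time per operation is $(\log N/\varepsilon)^{O(p)}$, regardless of the depth of the program.

## 1 Introduction

A discrete problem with several objectives can have exponentially many nondominated images. Algorithms that assemble solutions from parts meet this difficulty at every intermediate step. They form unions, when there is a choice between alternatives, and Minkowski sums, when partial solutions are combined. To remain efficient, they must replace each intermediate set by a short summary.

One possibility is to keep one point from each cell of a geometric grid. Such a summary is small and accurate, but each operation can add to the error.

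Ordering cones offer a second possibility. A cone order is compatible with addition, so discarding dominated points after every step gives the same result as discarding them once at the end. For minimization, a small family of half-spaces yields a factor arbitrarily close to the number $p$ of objectives. For $p=2$, Herzel, Helfrich, Ruzika, and Thielen [12] show that cones of smaller inner angle reach every factor between $1$ and $2$. These cones, however, can leave exponentially many points.

This article asks whether any summary, based on cones or not, can be small, compose without loss, and improve on the factor $p$. We show that none can, and we determine the trade-off between size and accuracy. We then show how cones can nevertheless prevent errors from accumulating.

### 1.1 Related Work

Papadimitriou and Yannakakis [16] prove that, for fixed $p$, $(1+\varepsilon)$-approximations of polynomial cardinality exist. They can be chosen exact in one objective [11]. Glaßer et al. [9] obtain the factor $p+\varepsilon$ from weighted sums. Bazgan et al. [6] show that supported solutions cannot improve on $p$ and give no guarantee for maximization. Other scalarizations are studied in [10], and approximation with respect to general cones in [19].

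Our starting point is [12]. There, a solution of a biobjective problem is called *$\gamma$-supported* if it is optimal for some ordering cone of inner angle $\gamma\in[\pi/2,\pi]$ containing the Pareto cone. These solutions form a $(1+\tan(\gamma/2-\pi/4))$-approximation for minimization, and give no guarantee for maximization when $\gamma>\pi/2$. That article names algorithmic use and more than two objectives as remaining challenges. The limits shown in [6, 12] concern particular classes of solutions, whereas ours concern arbitrary encodings.

Classical approximation schemes for dynamic programs refine their grid in proportion to the number of stages [18, 20]. For restricted shortest paths in directed graphs, this overhead was reduced by Ashvinkumar, Bernstein, and Karczmarz [4], and Ashvinkumar [3] reached near-linear time for any fixed number of resources. The latter result is the closest to Section 5. It allows cycles, which we do not. It concerns paths, and all its criteria are minimized and approximated. Summaries whose error does not grow under merging are studied for other data in [1].

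The exponent $k(k-1)/(k+1)$ is familiar from Andrews' bound [2] on the number of vertices of a lattice polytope in $[0,N]^k$, which is attained by integer hulls of balls [5]. Our lower bound combines a distinguishability argument of Myhill–Nerode type with a sharpening, for fixed dimension, of the isolation and winner-gap lemmas in [7, 14, 15]. Choosing weights from the gradient of a convex potential, as in Section 5, is an idea from approachability and Lagrangian methods [8, 17].

### 1.2 Our Contribution

Our main result (Theorem 3.9) concerns minimization with fixed $p$ and $\alpha>1$ such that $p/\alpha$ is not an integer. Up to polylogarithmic factors, the smallest composable summary with guarantee $\alpha$ for subsets of $\{0,\dots,N\}^p$ has
$$N^{k(k-1)/(k+1)}\ \text{ bits},\qquad k=\lceil p/\alpha\rceil .$$
For three objectives, for example, the exponent is $0$ for $\alpha>3$, it is $2/3$ for $3/2<\alpha<3$, and it is $3/2$ for $1<\alpha<3/2$. The lower bound needs no complexity assumption and no assumption on what the summary stores. The matching construction rests on a counting lemma for lattice points that can be isolated by translates of a zonotope.

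For maximization, the exponent is $p(p-1)/(p+1)$ for every fixed $\alpha>1$ (Theorem 4.1). Thus, the failure of larger cones observed in [12] is shared by all composable summaries of polynomial size.

Finally, we give a pruning rule that keeps weighted-sum optima within each cell of a grid (Theorem 5.2). Its output may depend on the order of the operations, so the lower bounds do not apply to it. For fixed $p$, it keeps a number of points polynomial in $\log N$ and $1/\varepsilon$. Its error stays within $1+\varepsilon$ throughout any acyclic dynamic program with values in $\{0,\dots,N\}^p$, for minimization and maximization alike.

## 2 Preliminaries

### 2.1 Multiobjective Optimization and Approximation

Let $\mathbb N=\{0,1,\dots\}$, let $p\ge2$ and $N\ge2$, and put $X_N=\{0,\dots,N\}^p$. We identify an instance with its set $Y\subseteq X_N$ of images. The value zero is allowed because it occurs in partial solutions. Inequalities between vectors are componentwise, $\mathbf 1$ is the all-ones vector, and $Y+W=\{y+w:y\in Y,\ w\in W\}$. Hidden constants may depend on $p$ and $\alpha$.

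**Definition 2.1.** Let $\alpha\ge1$. A point $y$ *$\alpha$-approximates* $y'$ if $y\le\alpha y'$ (for minimization) or $\alpha y\ge y'$ (for maximization). A set $Y$ $\alpha$-approximates a set $Y'$ if each point of $Y'$ is $\alpha$-approximated by a point of $Y$.

### 2.2 Ordering Cones and Composable Summaries

**Definition 2.2.** A *summary* is any map $\sigma$ defined on the subsets of $X_N$. Its *size* is the binary logarithm of the number of its values. It has *guarantee $\alpha$* if $\sigma(Y)=\sigma(Y')$ implies that $Y$ $\alpha$-approximates $Y'$. It is *composable* if $\sigma(Y)=\sigma(Y')$ and $\sigma(W)=\sigma(W')$ imply
$$\sigma(Y\cup W)=\sigma(Y'\cup W')\qquad\text{and}\qquad\sigma(Y+W)=\sigma(Y'+W'),$$
where the second equation is required only if both sums lie in $X_N$.

In particular, $\sigma$ has guarantee $\alpha$ if $\sigma(Y)$ is always a subset of $Y$ that $\alpha$-approximates $Y$. A tuple of composable summaries is composable, and its size is at most the sum of their sizes.

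For a convex cone $C$, a point $y\in Y$ is *$C$-optimal* if there is no $y'\in Y$ with $y-y'\in C\setminus(-C)$.

**Observation 2.3.** *For any family of convex cones, the set $\sigma(Y)$ of points that are optimal for at least one of them is a composable summary.*

Indeed, all $C$-optimal points of $Y\cup W$ lie in $\sigma(Y)\cup\sigma(W)$, and those of $Y+W$ lie in $\sigma(Y)+\sigma(W)$. A subset of a finite set that contains all its $C$-optimal points has the same $C$-optimal points. Hence $\sigma(Y\cup W)=\sigma(\sigma(Y)\cup\sigma(W))$, and likewise for sums.

### 2.3 Test Sets

For any set $T\subseteq\mathbb R^p$, define
$$\sigma_T(Y)=\{v\in\mathbb N^p:(Y+v)\cap T\ne\emptyset\}.$$
Call $Y$ *irredundant for $T$* if, for each $y\in Y$, there is $v\in\mathbb N^p$ such that $y$ is the only point of $Y$ with $y+v\in T$.

**Lemma 2.4.** *The summary $\sigma_T$ is composable. If every irredundant subset of $X_N$ has at most $\ell\ge1$ points, its size is $O(\ell\log N)$.*

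*Proof.* We have $\sigma_T(Y\cup W)=\sigma_T(Y)\cup\sigma_T(W)$. Moreover, $v\in\sigma_T(Y+W)$ if and only if $v+w\in\sigma_T(Y)$ for some $w\in W$. Thus, $Y$ can be replaced by any set with the same summary, and then so can $W$. Finally, an inclusion-minimal subset of $Y$ with the same summary is irredundant, so every value of $\sigma_T$ is attained by a set of at most $\ell$ points. ∎

## 3 Structural Results

In this section, all objectives are minimized. We first note that the summaries provided by [12] are large.

**Example 3.1.** Let $p=2$ and $\gamma<\pi$. The cone of inner angle $\gamma$ that is symmetric about the diagonal contains neither $(1,-1)$ nor $(-1,1)$. Hence, in every subset of $\{(j,N-j):0\le j\le N\}$, all points are $\gamma$-supported. The corresponding summary has size at least $N+1$.

### 3.1 The Lower Bound

The next lemma states that every composable summary contains a test set.

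**Lemma 3.2.** *Let $\sigma$ be composable with guarantee $\alpha$, for minimization or maximization, and let $y^*\in X_N$. There is a set $T\subseteq X_N$ such that*

1. *$y^*\in T$, and every point of $T$ $\alpha$-approximates $y^*$;*
2. *if $\sigma(A)=\sigma(A')$, then $A$ meets $T$ if and only if $A'$ meets $T$.*

*Proof.* Let $W$ consist of the points of $X_N$ that do not $\alpha$-approximate $y^*$, and put
$$T=\{t\in X_N:\sigma(W\cup\{t\})\ne\sigma(W)\}.$$
Then $T\cap W=\emptyset$, and the guarantee implies $y^*\in T$.

If $A\cap T=\emptyset$, adding the points of $A$ one at a time shows that $\sigma(W\cup A)=\sigma(W)$. Conversely, if this equation holds and $t\in A$, then
$$\sigma(W\cup\{t\})=\sigma(W\cup A\cup\{t\})=\sigma(W\cup A)=\sigma(W),$$
so $t\notin T$. Thus, $\sigma(W\cup A)$ determines whether $A$ meets $T$, and it is itself determined by $\sigma(A)$. ∎

We know little about the shape of $T$. However, every set of lattice points has a point that is optimal for some weighted sum by a substantial margin.

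**Lemma 3.3.** *Let $2\le k\le p$ and $0<\eta\le1$. There is $c=c(p,\eta)\in(0,1]$ with the following property. For every nonempty $T\subseteq X_N$, there are $w\in[1,1+\eta]^p$ and a maximizer $t$ of $\langle w,\cdot\rangle$ over $T$ such that*
$$|\langle w,t-t'\rangle|>\delta:=cN^{-(k-1)/(k+1)}$$
*for all $t'\in T\setminus\{t\}$ that differ from $t$ in at most $k$ coordinates. The same holds with "minimizer" in place of "maximizer".*

*Proof.* For $w\in\mathbb R^p$, let $t(w)$ be the lexicographically first maximizer. Draw $w$ uniformly from $[1,1+\eta]^p$, and put $t=t(w)$ and $U=N^{1/(k+1)}$. We bound the probability that some $t'$ violates the claim. Write $u=t'-t$.

First consider $\|u\|_\infty\le U$. There are $O(j^{k-1})$ integer vectors $u$ with at most $k$ nonzero entries and $\|u\|_\infty=j$. Each satisfies $|\langle w,u\rangle|\le\delta$ with probability at most $2\delta/(\eta j)$. Summing over $j\le U$ gives $O(\delta U^{k-1}/\eta)$.

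Now suppose that $|u_i|>U$ for some $i$. Put $\tau=2\delta/U$ and $w'=w+\operatorname{sign}(u_i)\tau e_i$. Then
$$\langle w',t(w')-t\rangle\ge\langle w',u\rangle\ge-\delta+\tau U=\delta,\qquad\langle w,t(w')-t\rangle\le0 .$$
Subtracting gives $|t_i(w')-t_i|\ge U/2$.

For fixed values of the other weights, $g(w_i):=t_i(w)$ is nondecreasing with values in $[0,N]$. We have shown that $g(w_i+\tau)-g(w_i-\tau)\ge U/2$. Since
$$\int_{\mathbb R}\bigl(g(x+\tau)-g(x-\tau)\bigr)\,dx\le2\tau N,$$
this happens with probability at most $8\delta N/(\eta U^2)$ for each $i$.

As $U^{k-1}=N/U^2=N^{(k-1)/(k+1)}$, the total probability is $O(c/\eta)$, which is less than $1$ for small $c$. For minimizers, apply the result to $N\mathbf 1-T$. ∎

If such a point has $k$ large coordinates, it can be used to test many points individually.

**Lemma 3.4.** *Let $\sigma$ and $T$ be as in Lemma 3.2, and let $w$ and $t$ be as in either version of Lemma 3.3. Suppose that $t\le(N/2)\mathbf 1$ and that $k$ coordinates of $t$ are at least $c'N$, where $\eta$ and $c'>0$ are constants. Then $\sigma$ has size $\Omega(N^{k(k-1)/(k+1)})$.*

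*Proof.* At least $(c'N)^k$ points $y\in\mathbb N^p$ satisfy $y\le t$ and vanish outside these $k$ coordinates. Their values $\langle w,y\rangle$ lie in $[0,kN]$. Hence, some interval of length $\delta$ contains the values of a set $D$ of
$$\Omega(\delta N^{k-1})=\Omega\bigl(N^{k(k-1)/(k+1)}\bigr)$$
of these points. By Lemma 3.3, $t+y'-y\notin T$ for distinct $y,y'\in D$.

Let $A,A'\subseteq D$ and $y\in A\setminus A'$, and put $v=t-y\in\mathbb N^p$. Both $A+v$ and $A'+v$ lie in $X_N$. The first meets $T$ and the second does not, so their summaries differ. By composability, $\sigma(A)\ne\sigma(A')$. Thus, $\sigma$ takes at least $2^{|D|}$ values. ∎

**Proposition 3.5.** *Let $2\le k\le p$ and $1\le\alpha<p/(k-1)$. Every composable summary with guarantee $\alpha$ for minimization has size $\Omega(N^{k(k-1)/(k+1)})$.*

*Proof.* We may assume that $N$ is large. Apply Lemma 3.2 with $y^*=M\mathbf 1$, where $M=\lfloor N/(2\alpha)\rfloor$. Then $T\subseteq[0,\alpha M]^p\subseteq[0,N/2]^p$.

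Choose $\eta\in(0,1]$ such that $\kappa:=p/(1+\eta)-(k-1)\alpha>0$, and take $w$ and a maximizer $t$ from Lemma 3.3. We have
$$(1+\eta)\sum_i t_i\ge\langle w,t\rangle\ge\langle w,y^*\rangle\ge pM.$$
The $k-1$ largest coordinates of $t$ sum to at most $(k-1)\alpha M$. Therefore, the $k$th largest is at least $\kappa M/p$, and Lemma 3.4 applies. ∎

### 3.2 A Matching Construction

The size in Example 3.1 comes from the apex of the cone, which isolates each lattice point on a line. We blunt such corners by adding a zonotope that has an edge in every short lattice direction.

**Definition 3.6.** For $P\subseteq\mathbb R^d$, a set $Y\subseteq\mathbb R^d$ is *$P$-separated* if each $y\in Y$ lies in a translate of $P$ that contains no other point of $Y$.

A $(P+P')$-separated set is $P$-separated, since $P+P'$ is a union of translates of $P$. The next lemma is the main geometric ingredient. It is proved in Appendix A.

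**Lemma 3.7.** *Let $d\ge1$ be fixed, let $0<m_1,\dots,m_d\le N$, and put $R=\prod_i[0,m_i]$. There is a polytope $P\subseteq R$ with integer vertices such that every $P$-separated subset of $\mathbb Z^d$ has $O(N^{d(d-1)/(d+1)}\log^dN)$ points in each translate of $R$.*

To use the lemma in dimension $k$ rather than $p$, we bound each objective and also one weighted sum. If $\alpha>p/k$, at most $k$ of these $p+1$ constraints can be nearly tight at once.

**Proposition 3.8.** *Let $1\le k\le p$ and $\alpha>p/k$. There is a composable summary with guarantee $\alpha$ for minimization of size $O(N^{k(k-1)/(k+1)}\log^{p+k+1}N)$.*

*Proof.* Choose a constant $\varepsilon\in(0,1)$ so small that $a=\alpha/(1+\varepsilon)$ satisfies
$$k(a-2\varepsilon)>a_0:=p(1+\varepsilon)+\varepsilon. \tag{1}$$
In particular, $a>1+\varepsilon$. Let $\mathcal M$ consist of the numbers $(1+\varepsilon)^j/(2\alpha)$, $j\in\mathbb N$, up to the first one that is at least $N$.

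*Construction.* Fix $M=(M_1,\dots,M_p)\in\mathcal M^p$. Put $M_0=\max_{i\ge1}M_i/\varepsilon$ and $n_i=\lceil M_0/M_i\rceil$, so that
$$M_0/M_i\le n_i\le(1+\varepsilon)M_0/M_i .$$
For $y\in\mathbb R^p$, write $\hat y=(\sum_in_iy_i,y_1,\dots,y_p)$, with coordinates indexed by $0,\dots,p$.

For each $k$-element set $I\subseteq\{0,\dots,p\}$ containing $0$, take a polytope
$$P_I\subseteq\prod_{i\in I}[0,\varepsilon2^{-p}M_i]$$
from Lemma 3.7, applied with $O(N)$ in place of $N$. Regard it as a subset of $\mathbb R^{p+1}$. Then $P=\sum_IP_I$ lies in $\prod_{i=0}^p[0,\varepsilon M_i]$. With $b=(a_0M_0,aM_1,\dots,aM_p)$, define
$$T_M=\{y\in\mathbb R^p:\hat y+z\le b\text{ for some }z\in P\}.$$
The summary is the tuple $\sigma=(\sigma_{T_M})_{M\in\mathcal M^p}$. It is composable by Lemma 2.4.

*Guarantee.* Let $\sigma(Y)=\sigma(Y')$ and $y'\in Y'$. Let $M_i$ be the least element of $\mathcal M$ with $M_i\ge y_i'$. Then $\hat y'_0\le p(1+\varepsilon)M_0$, so $y'\in T_M$ and $0\in\sigma_{T_M}(Y')$. Hence, there is $y\in Y\cap T_M$, and $y_i\le aM_i$ for all $i$. If $y_i'\ge1$, this gives $y_i\le a(1+\varepsilon)y_i'=\alpha y_i'$. If $y_i'=0$, it gives $y_i<1$, so $y_i=0$.

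*Size.* Let $Y\subseteq X_N$ be irredundant for $T_M$. For $y\in Y$, let $v=v(y)\in\mathbb N^p$ be such that $y$ is the only point of $Y$ with $y+v\in T_M$. Then $0\le\hat y\le b$ and $\sum_{i\ge1}(y_i+v_i)/M_i\le a_0$. By (1), at most $k-1$ indices $i\ge1$ satisfy $y_i+v_i>(a-2\varepsilon)M_i$. Let $I(y)$ be a $k$-element set containing these indices and $0$.

Cover $\prod_{i=0}^p[0,b_i]$ by $O(1)$ cells with side lengths $\varepsilon2^{-p}M_i$. Group the points of $Y$ by the set $I(y)$ and a cell containing $\hat y$. There are $O(1)$ groups.

Let $y\ne y'$ belong to a group with index set $I$, and let $v=v(y)$. For $i\notin I$ and every $z\in P$, we have $y'_i+v_i+z_i\le aM_i$. Nevertheless, $y'+v\notin T_M$. Writing a subscript $I$ for the projection to the coordinates in $I$, it follows that the set
$$\bigl(\hat v-b+P+\mathbb R^{p+1}_{\ge0}\bigr)_I$$
contains $-\hat y_I$ but not $-\hat y'_I$. This set has $P_I$ as a Minkowski summand. Thus, the integer points $-\hat y_I$ of the group are distinct and $P_I$-separated.

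Lemma 3.7 now gives $|Y|=O(N^{k(k-1)/(k+1)}\log^kN)$. The claim follows from Lemma 2.4 and $|\mathcal M^p|=O(\log^pN)$. ∎

The two propositions combine to give the main theorem.

**Theorem 3.9.** *Fix $p\ge2$ and $\alpha>1$ such that $p/\alpha$ is not an integer, and let $k=\lceil p/\alpha\rceil$. The minimum size of a composable summary on $\{0,\dots,N\}^p$ with guarantee $\alpha$ for minimization is*
$$\Omega\bigl(N^{k(k-1)/(k+1)}\bigr)\qquad\text{and}\qquad O\bigl(N^{k(k-1)/(k+1)}\log^{p+k+1}N\bigr).$$

*Proof.* We have $1\le k\le p$ and $k-1<p/\alpha<k$. Apply Proposition 3.8 and, for $k\ge2$, Proposition 3.5. For $k=1$, the lower bound is trivial. ∎

**Corollary 3.10.** *For minimization, composable summaries of size polynomial in $\log N$ exist for every fixed guarantee $\alpha>p$. Every fixed guarantee $\alpha<p$ requires size $\Omega(N^{2/3})$.*

For $p=2$ and $1<\alpha<2$, the optimal exponent is $2/3$. By Example 3.1, the $\gamma$-supported points are therefore not the smallest composable summary for their guarantee when $\pi/2<\gamma<\pi$.

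## 4 Structural Results for Maximization Problems

For maximization, a point that approximates $M\mathbf 1$ is large in all coordinates. As a result, the exponent no longer depends on $\alpha$.

**Theorem 4.1.** *Fix $p\ge2$ and $\alpha>1$. The minimum size of a composable summary on $\{0,\dots,N\}^p$ with guarantee $\alpha$ for maximization is*
$$\Omega\bigl(N^{p(p-1)/(p+1)}\bigr)\qquad\text{and}\qquad O\bigl(N^{p(p-1)/(p+1)}\log^{2p+1}N\bigr).$$

*Proof.* For the lower bound, let $N$ be large and apply Lemma 3.2 with $y^*=M\mathbf 1$, where $M=\lfloor N/(4p)\rfloor$. Take $w$ and a minimizer $t$ from Lemma 3.3 with $k=p$ and $\eta=1$. Then $t\ge(M/\alpha)\mathbf 1$ and
$$\sum_it_i\le\langle w,t\rangle\le\langle w,y^*\rangle\le2pM\le N/2 .$$
Thus, Lemma 3.4 applies.

For the upper bound, put $\varepsilon=(1-1/\alpha)/2$. Consider the $O(\log^pN)$ vectors $M$ whose entries are powers of two in $[1,2N)$. For each, take $P_M\subseteq\prod_i[0,\varepsilon M_i]$ from Lemma 3.7, and put $T_M=2M-P_M$. Let $\sigma=(\sigma_{T_M})_M$.

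If $Y$ is irredundant for $T_M$, then $Y\subseteq\prod_i[0,2M_i]$ and $-Y$ is $P_M$-separated. This box is covered by $O(1)$ translates of $\prod_i[0,\varepsilon M_i]$, so Lemmas 3.7 and 2.4 give the size bound.

Now let $\sigma(Y)=\sigma(Y')$ and $y'\in Y'$. Let $M_i$ be the least power of two with $M_i\ge\max\{1,y_i'\}$, and let $z$ be a vertex of $P_M$. Then $v=2M-y'-z\in\mathbb N^p$ belongs to $\sigma_{T_M}(Y')$. Hence, some $y\in Y$ satisfies $y+v\in T_M$, that is, $y\in y'+z-P_M$. Whenever $y_i'\ge1$, this gives $y_i\ge y_i'-\varepsilon M_i\ge y_i'/\alpha$. For $y_i'=0$, there is nothing to prove. ∎

The convex hull of a subset of $X_N$ can have $\Theta(N^{p(p-1)/(p+1)})$ vertices [2, 5]. Thus, up to logarithmic factors, any fixed guarantee $\alpha>1$ can be had at the worst-case cost of listing the vertices of the convex hull. This holds for maximization and minimization.

## 5 Local Ordering Cones in Dynamic Programs

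Composability requires the summary of a set to be independent of how the set was built. We now drop this requirement and ask only that the error not grow.

A *dynamic program* is a finite acyclic circuit in which each gate $g$ defines a set $Y_g$. An input gate defines a single point. Every other gate defines the union or the Minkowski sum of the sets of two earlier gates. We assume that $Y_g\subseteq X_N$ for all gates. Such circuits arise from recursions that use only minima (or maxima) and sums, for example for paths in acyclic graphs, sequence alignment, parsing, and optimization over tree decompositions.

A *pruning rule* maps each subset of $X_N$ to one of its subsets. The *pruned evaluation* applies the rule after every gate and produces lists $L_g\subseteq Y_g$.

Let $0<\varepsilon\le1$, and put
$$\beta=\lceil\log_{1+\varepsilon}(8pN^6)\rceil,\qquad\eta=\frac1{2\beta^2},\qquad r=1+\eta,\qquad h(t)=t^\beta+t^{-\beta}.$$
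Let $j(z)=\lfloor\log_rz\rfloor$ for integers $z\ge1$, and let $j(0)=-1$. The analysis uses a penalty $\varphi(z,y)$ for representing a value $y$ by a value $z$. Its construction is given in Appendix B.

**Lemma 5.1.** *There is a function $\varphi:\mathbb N^2\to[0,\infty]$ with the following properties.*

1. *$\varphi(y,y)\le2y$, and $\varphi(z,y)=\infty$ if exactly one argument is zero.*
2. *$\varphi(z'+z'',y'+y'')\le\varphi(z',y')+\varphi(z'',y'')$.*
3. *$\varphi(z,y)\ge h(z/y)/(2N^4)$ for $1\le y,z\le N$.*
4. *For $y\ge1$ and $a\ge0$, the function $\varphi(\cdot,y)$ is affine on $\{z:j(z)=a\}$. With $k=a-j(y)$, its slope is $\mu(a,k)=(1-\eta)^{2a-k}h'(r^k)$.*

Put $\theta=1/(2pN)$ and $K=\lceil\log_r(1+\varepsilon)\rceil$. The *cell* of $z\in X_N$ is $(j(z_2),\dots,j(z_p))$.

**Local pruning rule.** For each occupied cell $(a_2,\dots,a_p)$, each $(k_2,\dots,k_p)\in\{-K,\dots,K\}^{p-1}$, and each $s\in\{-1,1\}$, keep one point of that cell that minimizes
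$$sz_1+\theta\sum_{i=2}^p\mu(a_i,k_i)\,z_i .$$

Thus, each point kept is optimal within its cell for a half-space ordering cone, whose weights may be negative.

**Theorem 5.2.** *For fixed $p$, the local pruning rule keeps $O\bigl((\varepsilon^{-3}\log^5N)^{p-1}\bigr)$ points. In every dynamic program with values in $X_N$, for every gate $g$, every $y\in Y_g$, and each $s\in\{-1,1\}$, there is $z\in L_g$ with*
$$sz_1\le sy_1\qquad\text{and}\qquad\frac{y_i}{1+\varepsilon}\le z_i\le(1+\varepsilon)y_i\quad(i=2,\dots,p). \tag{2}$$
*The pruned evaluation takes time $(\log(2N)/\varepsilon)^{O(p)}$ per gate.*

*Proof.* We have $\beta=O(\log N/\varepsilon)$. Each $a_i$ has $O(\beta^2\log N)$ possible values, and $K=O(\varepsilon\beta^2)$. This gives the bound on the number of points. A gate has at most quadratically many candidates, and all weights are rationals of encoding length polynomial in $\log N$ and $1/\varepsilon$. This gives the running time.

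Fix $s$, and consider the inequality
$$sz_1+\theta\sum_{i=2}^p\varphi(z_i,y_i)\le sy_1+2\theta\sum_{i=2}^py_i . \tag{3}$$
We first show that (3) implies (2) for $y,z\in X_N$. The right-hand side is less than $sy_1+1$, so $sz_1\le sy_1$ by integrality. Moreover, $\varphi(z_i,y_i)\le(N+1)/\theta\le4pN^2$. By properties 1 and 3, either $z_i=y_i=0$, or both are positive and $h(z_i/y_i)\le8pN^6\le(1+\varepsilon)^\beta$. This proves (2).

It remains to show, by induction over the gates, that each $y\in Y_g$ has some $z\in L_g$ satisfying (3). Before pruning, such a candidate $z$ exists: by property 1 at an input gate, by induction at a union gate, and by adding two instances of (3) and using property 2 at a sum gate.

By (2), the numbers $k_i=j(z_i)-j(y_i)$ lie in $\{-K,\dots,K\}$. By property 4, on the cell of $z$, the left-hand side of (3) differs by a constant from the weighted sum that the rule minimizes for $s$ and these $k_i$. (Coordinates with $y_i=0$ vanish on the whole cell.) Hence, the point kept for this weighted sum also satisfies (3). ∎

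Since (2) is two-sided, $L_g$ is a $(1+\varepsilon)$-approximation that is exact in the first objective, whichever objectives are minimized and whichever are maximized. Solutions are recovered by storing a pointer from each point to its predecessors.

## 6 Conclusions and Additional Notes

Ordering cones can be applied to partial solutions without loss. We have determined what this property costs for arbitrary summaries, for fixed $p$ and $\alpha$ and up to polylogarithmic factors. For minimization, the exponent jumps at the guarantees $p,p/2,\dots,p/(p-1)$. For maximization, it is the same for all finite guarantees $\alpha>1$.

At a jump $\alpha=p/k$ with $1\le k<p$, our results give only the lower bound for $k$ and the upper bound for $k+1$. The optimal size there remains open, as do the exact logarithmic factors. Proposition 3.8 and Theorem 4.1 bound sizes, and we make no claim about the time needed to compose those summaries.

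The lower bounds concern exact composability and are not running-time bounds for general algorithms. Theorem 5.2 shows that the distinction matters: once the output may depend on the order of the operations, polynomially many points suffice at any depth. The optimal dependence of this number on $\varepsilon$ is a natural next question.

## Appendix A – Proof of Lemma 3.7

Here, $\lesssim$, $\gtrsim$, and $\asymp$ hide positive factors depending only on $d$. A *body* is a full-dimensional compact convex set that is symmetric about the origin. For a finite set $G=-G$, define the zonotope $Z(G)=\sum_{u\in G}[0,u]$.

We use three standard estimates for a lattice $\Lambda$ of full rank in $\mathbb R^d$ and a body $Q$:

- **(a)** $|Q\cap\Lambda|\gtrsim\operatorname{vol}(Q)/\det\Lambda$.
- **(b)** If $Q\cap\Lambda$ spans $\mathbb R^d$, every translate of $Q$ contains $\lesssim\operatorname{vol}(Q)/\det\Lambda$ lattice points.
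- **(c)** If $Q\cap\Lambda$ spans $\mathbb R^d$, every translate of $(d+1)Q$ contains at least $\operatorname{vol}(Q)/\det\Lambda$ lattice points.

For (a), some translate of $Q/2$ contains at least $\operatorname{vol}(Q/2)/\det\Lambda$ lattice points, and their differences lie in $Q$. For (b) and (c), the lattice has a fundamental domain inside $dQ$, and one compares volumes.

**Lemma A.1.** *For each $d\ge1$, there is a constant $A_d\ge1$ with the following property. Let $Q\cap\Lambda$ span $\mathbb R^d$, and put $n=|Q\cap\Lambda|$. If $Y\subseteq\Lambda$ lies in a translate of $nQ$ and is $Z(\Lambda\cap A_dQ)$-separated, then $|Y|\lesssim n^{d-1}\log^dn$.*

*Proof.* We use induction on $d$. The induction hypothesis is needed only in the second case of Step 5, which does not occur for $d=1$.

By John's theorem [13], a linear change of coordinates gives $Q\subseteq B\subseteq\sqrt d\,Q$, where $B$ is the Euclidean unit ball. Put $\nu=1/\det\Lambda$. By (a) and (b), $\nu\asymp n$. Set
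$$A=\max\{7(d+1),A_1,\dots,A_{d-1}\},\qquad A_d=\sqrt d\,A .$$
Then $G=\Lambda\cap A_dQ$ contains $\Lambda\cap AB$. Write $Z=Z(G)$.

*Step 1: a normal for each point.* Let $y\in Y$. There is $t\in Z$ with $(Y-y)\cap(Z-t)=\{0\}$. Write $t=t'+t''$ with $t',t''\in\frac12Z$ and $t'$ on the boundary of $\frac12Z$. To find such points, start both at $t/2$ and move them in opposite directions until one reaches the boundary. By convexity, $\frac12Z-t'\subseteq Z-t$.

Let $w_y$ be a unit outer normal of $\frac12Z$ at $t'$. The set $\frac12Z$ is the sum of the segments $[-u/2,u/2]$ over the pairs $\pm u$ in $G$. If $\langle w_y,u\rangle<0$, the corresponding summand of $t'$ must be $-u/2$. Therefore,
$$Z_y:=\sum_{u\in G:\ \langle w_y,u\rangle<0}[0,u]\ \subseteq\ \tfrac12Z-t' .$$
In particular, $y'-y\notin Z_y$ for all $y'\in Y\setminus\{y\}$.

*Step 2: an approximate exterior ball.* Define
$$F_y(h)=\{x\in B:|\langle w_y,x\rangle|\le h\},$$
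which has volume $\asymp h$ for $0<h\le2$. Let $h_y\in(0,1]$ be the least $h$ for which $F_y(h)\cap\Lambda$ spans $\mathbb R^d$, and put $s_y=\nu h_y$. By (a) and (b), $|F_y(h_y)\cap\Lambda|\asymp s_y$, so $1\lesssim s_y\le\nu$.

We claim that, for a constant $C$ and all $y,y'\in Y$,
$$\langle w_y,y'-y\rangle\ge-\frac C\nu\bigl(\|y'-y\|^2+s_y^2\bigr). \tag{4}$$
The support function of $Z_y$ is
$$H(w)=\sum_{u\in G:\ \langle w_y,u\rangle<0}\max\{0,\langle w,u\rangle\}.$$
Let $w$ be a unit vector, put $\delta=\|w-w_y\|$, and suppose first that $\delta\ge h_y$. The unit vector $e=(w-w_y)/\delta$ satisfies $\langle w,e\rangle=\delta/2=-\langle w_y,e\rangle$. By (c), the set
$$6(d+1)e+(d+1)F_y(\delta)$$
contains $\gtrsim\nu\delta$ lattice points $u$. Since $|\langle w,x\rangle|\le2\delta$ on $F_y(\delta)$, each of them satisfies
$$\|u\|\le7(d+1),\qquad\langle w_y,u\rangle\le-2(d+1)\delta,\qquad\langle w,u\rangle\ge(d+1)\delta .$$
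Hence, $H(w)\ge c\nu\delta^2$ for a constant $c>0$. As $H\ge0$, we get $H(w)\ge c\nu(\delta^2-h_y^2)$ for every unit vector $w$.

For $y'\ne y$, the point $x=y'-y$ lies outside $Z_y$, so $\langle w,x\rangle>H(w)$ for some unit vector $w$. Then
$$\langle w_y,x\rangle\ge c\nu\delta^2-\delta\|x\|-c\nu h_y^2\ge-\frac{\|x\|^2}{4c\nu}-\frac{cs_y^2}{\nu},$$
which proves (4).

*Step 3: a partition into groups.* Split $Y$ into $O(\log n)$ classes $Y_s=\{y:s/2<s_y\le s\}$, where $s$ is an integer power of two and $1\lesssim s\le2\nu$. Fix a class, and put $\rho=\nu/(8C)$ and $\pi(y)=y-\rho w_y$. For $y,y'\in Y_s$, inequality (4) gives
$$\|\pi(y)-y'\|^2=\rho^2+\|y'-y\|^2+2\rho\langle w_y,y'-y\rangle\ge\rho^2-s^2/4 .$$
Thus, the distance from $\pi(y)$ to $Y_s$ lies in $[\rho-s,\rho]$.

Partition $\mathbb R^d$ into cubes of diameter $s$. Each cube meeting $\pi(Y_s)$ lies in the shell of points whose distance from $Y_s$ is in $[\rho-2s,\rho+s]$. Let $V(r)=\operatorname{vol}(Y_s+rB)$. Since $Y$ lies in a ball of radius $n$, we have $V(\rho+s)\lesssim\nu^d$. Moreover, $V(r)/r^d$ is nonincreasing, because each Voronoi cell of $Y_s$ is star-shaped about its site.

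If $s\le\rho/4$, the volume of the shell is therefore at most
$$V(\rho+s)\Bigl(1-\Bigl(\frac{\rho-2s}{\rho+s}\Bigr)^d\Bigr)\lesssim s\nu^{d-1}.$$
If $s>\rho/4$, the same bound follows from $V(\rho+s)\lesssim\nu^d$. Grouping the points of $Y_s$ by the cube containing $\pi(y)$ thus gives $\lesssim(\nu/s)^{d-1}$ groups.

*Step 4: each group lies in a thin slab.* Let $y,y'$ belong to the same group $Y^*$, and put $x=y'-y$. Adding (4) for $(y,y')$ and $(y',y)$ gives
$$\langle w_{y'}-w_y,x\rangle\le\frac{\|x\|^2+s^2}{4\rho}.$$
Therefore,
$$s^2\ge\|x-\rho(w_{y'}-w_y)\|^2\ge\tfrac12\|x\|^2+\rho^2\|w_{y'}-w_y\|^2-\tfrac12s^2 .$$
So $\|x\|\lesssim s$ and $\|w_{y'}-w_y\|\lesssim s/\nu$. By (4), both $-\langle w_y,x\rangle$ and $\langle w_{y'},x\rangle$ are at most a constant times $s^2/\nu$. Together, these bounds give $|\langle w_y,x\rangle|\lesssim s^2/\nu\asymp sh_y$.

Hence, for any fixed $y\in Y^*$ and $F=F_y(h_y)$, we have $Y^*\subseteq y+C'sF$. Here $C'$ is a constant, chosen so large that $C's\ge1$.

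*Step 5: counting within a group.* Put $F'=F_y(h_y/2)$ and $m=|F'\cap\Lambda|$. By (a) and $F'\subseteq F$, we have $m\asymp s$. By the choice of $h_y$, the span $L$ of $F'\cap\Lambda$ has dimension $q<d$. By (b), the set $y+(C's+m)F$ contains $\lesssim s^{d+1}$ lattice points.

If $q=0$, then $m=1$, so $s\asymp1$ and $|Y^*|\lesssim1$.

If $q\ge1$, put $Q'=F'\cap L$ and count the pairs $(y',z)\in Y^*\times\Lambda$ with $y'-z\in mQ'$.

- By (a) and (b) for the lattice $\Lambda\cap L$, each $y'$ occurs in $|mQ'\cap\Lambda|\gtrsim m^{q+1}$ pairs.
- Each $z$ that occurs lies in $y+(C's+m)F$.
- The set $(Y^*-z)\cap mQ'$ is $Z(\Lambda\cap A_qQ')$-separated in $L$, because $\Lambda\cap A_qQ'\subseteq G$. By induction, each $z$ occurs in $\lesssim m^{q-1}\log^qm$ pairs.

Thus, $|Y^*|\,m^{q+1}\lesssim s^{d+1}m^{q-1}\log^qm$.

In both cases, $|Y^*|\lesssim s^{d-1}\log^{d-1}n$. Multiplying by the numbers of groups and classes gives $|Y|\lesssim\nu^{d-1}\log^dn$. ∎

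*Proof of Lemma 3.7.* Let $c\in(0,1]$ be a small constant. By continuity, there is $\lambda\ge1$ with
$$\lambda=\prod_{i=1}^d\max\{1,cm_i/\lambda\}.$$
Since $m_i\le N$, we have $\lambda\le N^{d/(d+1)}$. Let $I=\{i:cm_i\ge\lambda\}$ and $q=|I|$. If $q=0$, then $\lambda=1$, every translate of $R$ contains $O(1)$ integer points, and $P=\{0\}$ suffices.

Otherwise, put $Q=\prod_{i\in I}[-cm_i/\lambda,cm_i/\lambda]\subseteq\mathbb R^I$. The number $n$ of its integer points lies in $[\lambda,3^d\lambda]$, and these points span $\mathbb R^I$. The set $G=\mathbb Z^I\cap A_qQ$ has at most $(3A_q)^d\lambda$ points. Hence, $Z(G)$ has width at most $(3A_q)^dA_qcm_i$ in coordinate $i\in I$. For small $c$, an integer translate $P$ of $Z(G)$ therefore lies in $R$.

The integer points of a translate of $R$ lie in $O(\lambda^{d-q})$ cosets of $\mathbb R^I$. Within each coset, they are covered by $O(1)$ translates of $nQ$. By Lemma A.1, a $P$-separated set contains
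$$O\bigl(\lambda^{d-q}\lambda^{q-1}\log^dN\bigr)=O\bigl(N^{d(d-1)/(d+1)}\log^dN\bigr)$$
of them. ∎

## Appendix B – Proof of Lemma 5.1

For $k\in\mathbb Z$, let $\ell_k(t)=h(r^k)+h'(r^k)(t-r^k)$. By convexity, $\ell_k\le h$ on $(0,\infty)$.

Suppose that $r^{k-1}\le t\le r^{k+1}$. For every $\xi$ between $t$ and $r^k$, we have
$$|t-r^k|\le\eta\xi,\qquad h''(\xi)\le2\beta^2h(\xi)/\xi^2,\qquad h(\xi)\le r^\beta h(t)\le2h(t).$$
Taylor's theorem gives $h(t)-\ell_k(t)\le2\beta^2\eta^2h(t)=\eta h(t)$. That is,
$$\ell_k(t)\ge(1-\eta)h(t)\qquad\text{for }r^{k-1}\le t\le r^{k+1}. \tag{5}$$

Put $\varphi(0,0)=0$, and put $\varphi(z,y)=\infty$ if exactly one argument is zero. For $y,z\ge1$, define
$$\varphi(z,y)=(1-\eta)^{j(z)+j(y)}\,y\,\ell_{j(z)-j(y)}(z/y).$$
Inequality (5) applies to $t=z/y$ and $k=j(z)-j(y)$, so $\varphi\ge0$.

Properties 1 and 4 follow from the definition and $\ell_0(1)=2$. Since $\eta\le1/2$, we have $1-\eta\ge r^{-2}$. Hence $(1-\eta)^{j(z)+j(y)}\ge N^{-4}$ for $y,z\le N$, and (5) gives property 3.

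Property 2 is immediate if one of the four arguments is zero. Otherwise, let $a=j(z'+z'')$ and $b=j(y'+y'')$. Because $\ell_{a-b}$ is affine,
$$\varphi(z'+z'',y'+y'')=(1-\eta)^{a+b}y'\ell_{a-b}(z'/y')+(1-\eta)^{a+b}y''\ell_{a-b}(z''/y'').$$
If $(j(z'),j(y'))=(a,b)$, the first term equals $\varphi(z',y')$. Otherwise, $j(z')+j(y')\le a+b-1$. Then, by $\ell_{a-b}\le h$ and (5), the first term is at most
$$(1-\eta)^{j(z')+j(y')+1}\,y'\,h(z'/y')\le\varphi(z',y').$$
The second term is bounded by $\varphi(z'',y'')$ in the same way. ∎
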